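# Domain decomposition and Galerkin model reduction at an optimal rate for optimization problems with variables localized away from the interface

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider optimization problems governed by linear time dependent advection diffusion equations in $d\ge2$ space dimensions, in which the optimization variables affect the equation only on part of the domain. Antil, Heinkenschloss, Hoppe and Sorensen reduced the remaining subdomain by balanced truncation and bounded the error in the optimal parameters by the sum of the neglected Hankel singular values. For linear finite elements on quasi-uniform meshes, we construct a Galerkin reduced problem with the same block structure. Under their convexity condition, or under quadratic growth, $n$ basis functions give an error of at most $C\exp(-cn^{1/d})$. The constants are independent of the mesh if the reduced subdomain keeps a fixed distance from the region where the variables act and the number of inputs outside that region is fixed. The coefficients need no spatial smoothness. For a heat equation we prove that no Galerkin basis chosen independently of the localized data has a better exponent, and that the balanced truncation error stays bounded away from zero as long as the order does not exceed the number of interface unknowns.

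**Keywords** Shape optimization · Domain decomposition · Model reduction · A-priori error estimates

## 1 Introduction

In many shape optimization and parameter identification problems, the optimization variables affect a time dependent partial differential equation only on a small part $\omega$ of the domain $\Omega$. One would like to keep the finite element model near $\omega$ and describe the rest by few unknowns. We determine how many unknowns a Galerkin method needs in order to reproduce the optimal parameters to a given accuracy.

Our starting point is the paper [2] by Antil, Heinkenschloss, Hoppe and Sorensen. They split $\Omega$ into a fixed subdomain $\Omega_1$ and a subdomain $\Omega_2$ that carries the optimization variables. The interface supplies inputs and outputs for the subsystem on $\Omega_1$, which is reduced to order $n$ by balanced truncation. Under a convexity condition with constant $\kappa$, their Theorem 2 and Corollary 2 give

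$$\|\theta_*-\widehat\theta_*\|\le \frac{C_h}{\kappa}(\sigma_{n+1}+\sigma_{n+2}+\cdots) \tag{1}$$

for the full and reduced optimal parameters. The $\sigma_j$ are the Hankel singular values of the subsystem, and $C_h$ depends on the reduced solution and on the inverse mass matrix. The paper [1] treats the Stokes equations. The estimates for coupled systems in [20], for low rank parameter dependence in [5], and for switched optimal control in [15] also rest on input-output errors. The worst case input-output error at order $n$ is at least $\sigma_{n+1}$ [11]. We will see that $\sigma_{n+1}$ can remain comparable to $\sigma_1$ until $n$ reaches the number $N_\Gamma$ of interface unknowns.

Approximation rates are known in related situations. Solutions of one elliptic equation with rough coefficients can be approximated efficiently away from their sources [3,6], and the paper [17] obtains the rate $\exp(-cn^{1/d})$ for stationary problems. Optimal interface spaces for such problems are constructed in [22]. For parabolic problems, the closest work we know is [21]. It uses space-time basis functions and expresses the error through the singular values of a transfer operator. Spatial bases with exponential rates are obtained in [12] for a given source, and [4] exploits holomorphic dependence on the parameters. We need one spatial basis that serves all frequencies and all sources in $\omega$ at once.

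After discretization in space, our problem is

$$\text{minimize } J(\theta)=\int_0^T\ell(y(t),t,\theta)\,dt\quad\text{over }\theta\in\Theta, \tag{2a}$$

where $y(t)$ belongs to the finite element space $V_h$, $y(0)=0$, and

$$m_\theta(y'(t),w)+a_\theta(y(t),w)=\sum_{i=1}^pu_i(t)b_i(w)+g_\theta(t)(w)\qquad\forall w\in V_h. \tag{2b}$$

The forms depend on $\theta$ only on $\omega$, and $g_\theta$ is a source supported in $\omega$. The reduced problem keeps all unknowns in $\overline\Omega_2$ and restricts the others to a space of dimension at most $n$. Under the assumptions of Sect. 2, and under the convexity condition of [2] or quadratic growth, we construct such a space with

$$\|\theta_*-\widehat\theta_*\|\le\frac{C}{\kappa\delta}\exp\Big(-c\Big(\frac{n}{\nu+p}\Big)^{1/d}\Big). \tag{3}$$

Here $\delta$ is a lower bound for the distance from $\omega$ to the eliminated nodes, and the geometric quantity $\nu$ satisfies $\nu\le C((\operatorname{diam}\omega/\delta)^d+\log(2+1/\delta))$. The constants $C,c$ depend neither on the mesh size $h$ nor on the reduced solution. Unlike [2], we do not require block diagonal mass matrices or a quadratic objective on $\Omega_1$.

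For fixed $\delta$, $p$ and $\kappa$, accuracy $h^2$ is thus reached with $n=O(|\log h|^d)$. Our basis differs from that of [2], and this change is necessary. We give an example in which balanced truncation has an error bounded away from zero for all $n\le N_\Gamma\sim h^{1-d}$. Hence no refinement of (1) for balanced truncation can yield (3).

Section 2 collects the assumptions and basic estimates. Section 3 constructs reduced spaces for localized sources and contains the main argument. We prove (3) in Sect. 4 and the lower bounds in Sect. 5.

We write $\|\cdot\|$ for the Euclidean or the $L^2(\Omega)$ norm and $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product. Unless stated otherwise, $C,c>0$ depend only on $\Omega$, $T$ and the number $\gamma$ introduced next.

## 2 Galerkin model reduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron with a conforming simplicial mesh of maximal element diameter $h$. The space $V_h$ consists of the continuous piecewise linear functions that vanish at a given, possibly empty, set of Dirichlet nodes. We denote nodal interpolation by $I_h$. The set $\omega$ is a nonempty union of closed elements, and

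$$F=\{f\in V_h^*:\ f(w)=0\text{ whenever }w|_\omega=0\}$$

carries the norm dual to the $H^1(\Omega)$ norm. The set $\Theta$ is closed and convex in a Euclidean space of any dimension. A dot denotes the derivative with respect to $\theta$ in an arbitrary unit direction. The forms are

$$m_\theta(v,w)=\int_\Omega\rho_\theta vw\,dx,\qquad a_\theta(v,w)=\int_\Omega k_\theta\nabla v\cdot\nabla w+(\mathbf v_\theta\cdot\nabla v+q_\theta v)w\,dx.$$

The lumped form $m_\theta(v,w)=\int_\Omega\rho_\theta I_h(vw)\,dx$ is also admitted. We assume that there is $\gamma\ge1$ such that the following conditions hold for all $\theta\in\Theta$.

- **(A1)** Every element contains a ball of radius $h/\gamma$.
- **(A2)** The coefficients are $C^1$ functions of $\theta$ with values in $L^\infty(\Omega)$ and are independent of $\theta$ outside $\omega$. They and their $\theta$-derivatives are bounded by $\gamma$. Moreover, $\rho_\theta\ge1/\gamma$ and $z^Tk_\theta z\ge\|z\|^2/\gamma$ for $z\in\mathbb R^d$.
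- **(A3)** We have $|b_i(w)|^2\le\gamma\|w\|\|w\|_{H^1}$ and $\sum_i\|u_i\|_{L^2(0,T)}\le\gamma$. The map $\theta\mapsto g_\theta\in L^2(0,T;F)$ is $C^1$, and $g_\theta$, $\dot g_\theta$ have norm at most $\gamma$.
- **(A4)** Let $\mathcal Y=L^2(0,T;V_h)$ carry the $L^2(0,T;H^1)$ norm. The functional $j(y,\theta)=\int_0^T\ell(y(t),t,\theta)\,dt$ is $C^1$ on $\mathcal Y\times\Theta$. In the dual norm, its derivative obeys $\|Dj(0,\theta)\|\le\gamma$ and
$$\|Dj(y,\theta)-Dj(z,\theta)\|\le\gamma(1+\|y\|_{\mathcal Y}+\|z\|_{\mathcal Y})\|y-z\|_{\mathcal Y}.$$

By the trace inequality, (A3) covers distributed sources in $L^2(\Omega)$ and Neumann data in $L^2(\partial\Omega)$, and (A4) covers tracking on subdomains and on parts of the boundary, uniformly in $h$. Shape optimization leads to (2) after pulling back by a mesh deformation that is the identity outside $\omega$.

We complexify all spaces, extending forms sesquilinearly and functionals antilinearly. For $s\in\mathbb C$ set

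$$a^s_\theta=s\,m_\theta+a_\theta,\qquad \|v\|_s^2=|s|\|v\|^2+\|\nabla v\|^2.$$

The dual norm is $\|\cdot\|_{s,*}$, the distance is $\operatorname{dist}_s$, and a subscript $\tau$ indicates the contribution of an element $\tau$. Let $M_\theta$ and $K_\theta(s)$ be the operators $V_h\to V_h^*$ of $m_\theta$ and $a_\theta^s$. Given a subspace $\widehat V\subset V_h$, we write $\widehat K_\theta(s)^{-1}f$ for the Galerkin approximation of $K_\theta(s)^{-1}f$ in $\widehat V$.

**Lemma 1** *Let (A2) hold. There is $\mu=\mu(\gamma,d)\ge1$ such that for $\operatorname{Re}s\ge\mu$,*

$$|a_\theta^s(v,v)|\ge c\|v\|_s^2,\qquad |a^s_{\theta,\tau}(v,w)|+|\dot a^s_{\theta,\tau}(v,w)|\le C\|v\|_{s,\tau}\|w\|_{s,\tau}. \tag{4}$$

*For every subspace $\widehat V$ and every $f\in V_h^*$, with $K=K_\theta(s)$,*

$$\|K^{-1}f\|_s+\|\widehat K^{-1}f\|_s\le C\|f\|_{s,*},\qquad \|(K^{-1}-\widehat K^{-1})f\|_s\le C\operatorname{dist}_s(K^{-1}f,\widehat V). \tag{5}$$

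*Proof* On each element, both versions of $m_\theta(v,v)$ are equivalent to the squared $L^2$ norm. The upper bounds in (4) follow from (A2) and the Cauchy–Schwarz inequality. For large $\mu$, Young's inequality gives $\operatorname{Re}a^s_\theta(v,v)\ge c\|v\|_{H^1}^2$. Hence

$$|s|\,m_\theta(v,v)\le|a_\theta^s(v,v)|+C\|v\|_{H^1}^2\le C|a_\theta^s(v,v)|.$$

This proves (4) and the first part of (5). The Galerkin error $e$ satisfies $a_\theta^s(e,e)=a_\theta^s(e,K^{-1}f-\widehat v)$ for all $\widehat v\in\widehat V$, which gives the second part. □

We also need an estimate for cutoff functions. Let $x_\tau$ be the barycenter of $\tau$ and let $\chi$ have Lipschitz constant $\alpha$ on $\tau$. For $v\in V_h$, the values of $I_h(\chi v)-\chi(x_\tau)v$ at the vertices $x_i$ of $\tau$ are bounded by $\alpha h|v(x_i)|$. Scaling and the inverse inequality give

$$\|I_h(\chi v)-\chi(x_\tau)v\|_{s,\tau}\le C\alpha\,(h+|s|^{-1/2})\|v\|_{s,\tau}. \tag{6}$$

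## 3 Galerkin model reduction and localized sources

We first approximate functions $y\in V_h$ that satisfy

$$a_\theta^s(y,w)=0\qquad\text{for all }w\in V_h\text{ with }w|_\omega=0. \tag{7}$$

This condition does not depend on $\theta$. In this section we fix some $\theta_0\in\Theta$ and drop it from the notation.

Let $\mathcal N(r)$ be the least number of balls of radius $r$ that cover $\partial\omega$. Define

$$\xi_r(x)=\min\big\{9,\ |\log_2(\operatorname{dist}(x,\omega)/r)|\big\},\qquad\chi_r=\max\{0,1-\xi_r\},$$

with $\xi_r=9$ on $\omega$. The function $\chi_r$ is nonzero only in the shell $r/2<\operatorname{dist}(x,\omega)<2r$. The point of the next lemma is that the space $Z_r$ does not depend on $s$.

**Lemma 2** *Let (A1) and (A2) hold. For $0<r\le2\operatorname{diam}\Omega$ and every integer $L\ge1$ there is a space $Z_r\subset V_h$ with a real basis and $\dim Z_r\le C\mathcal N(r)L^d$ such that*

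$$\operatorname{dist}_s(I_h(\chi_ry),Z_r)\le Cr^{-1}e^{-L}\|y\|_s$$

*whenever $\operatorname{Re}s\ge\mu$ and $y$ satisfies (7).*

*Proof* Let $\eta\in(0,1]$ be the constant of Lemma 6 in the Appendix. Set

$$\beta=c_0L,\qquad\alpha=2^{10}\beta/r,\qquad\lambda=(\alpha/\eta)^2.$$

The constant $c_0\ge1$ will be fixed in Step 3. We take it large enough that $\lambda\ge\mu$, which is possible because $r\le2\operatorname{diam}\Omega$.

If $\alpha h>\eta$, let $Z_r$ be spanned by the nodal basis functions at which $\chi_r\ne0$. Their nodes lie in $\mathcal N(r)$ balls of radius $3r$. By (A1), $\dim Z_r\le C\mathcal N(r)(1+r/h)^d\le C\mathcal N(r)L^d$, and the distance is zero. From now on let $\alpha h\le\eta$.

*Step 1: Localization.* The function $\xi_r$ has Lipschitz constant $2^{10}/r\le\alpha$, so it varies by at most $1$ on each element. Define

$$\vartheta_i=\min\{1,\max\{0,i-\xi_r\}\},\qquad Q_iv=I_h(\vartheta_iv),\qquad\phi=-\beta(1-\vartheta_3).$$

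Then $\vartheta_1=\chi_r$, and $\phi\le0$ has Lipschitz constant $\alpha$. We use the weighted norms

$$\|v\|_{s,\phi}^2=\sum_\tau e^{2\phi(x_\tau)}\|v\|_{s,\tau}^2. \tag{8}$$

Put $\lambda_s=\max\{|s|,\lambda\}$. By (6), every $Q_i$ is bounded elementwise in $\|\cdot\|_{\lambda_s}$, with a constant independent of $c_0$. The function $Q_1v$ is nonzero only on elements where $\xi_r<2$, and there $\phi=0$. Thus

$$\|Q_1v\|_{\lambda_s}\le C\|v\|_{\lambda_s,\phi}. \tag{9}$$

Let $W$ be spanned by the nodal basis functions at nodes with $\xi_r<7$. Its members vanish on $\omega$ and are supported within distance $2^8r$ of $\partial\omega$. Set $z=Q_7y\in W$, so that $Q_1z=Q_1y$.

For $w\in W$, the function $Q_5w$ is nonzero only on elements where $\xi_r<6$, and there $z=y$. Hence $a^s(z,Q_5w)=0$ by (7). The function $w-Q_5w$ is nonzero only on elements where $\xi_r>3$, and there $\phi=-\beta$. Therefore

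$$|a^s(z,w)|=|a^s(z,w-Q_5w)|\le C\sum_{\tau:\ \phi(x_\tau)=-\beta}\|z\|_{\lambda_s,\tau}\|w\|_{\lambda_s,\tau}\qquad\forall w\in W. \tag{10}$$

*Step 2: High frequencies.* If $|s|\ge\lambda$, Lemma 6 and (10) give $\|z\|_{s,\phi}\le Ce^{-\beta}\|z\|_s$. By (9), $\|Q_1y\|_s\le Ce^{-L}\|y\|_s$. Thus the zero function is a sufficient approximation.

*Step 3: Low frequencies.* Let $|s|<\lambda$. Define the real operator $R:W\to W$, which does not depend on $s$, by

$$a^\lambda(Rv,w)=\lambda\,m(v,w)\qquad\forall w\in W.$$

Set $\zeta=1-s/\lambda$ and $z_0=z-\zeta Rz$. Then $|\zeta|\le2$ and $a^\lambda(z_0,w)=a^s(z,w)$ for $w\in W$. Lemma 6 at the frequency $\lambda$, applied to (10) and to the definition of $R$, yields

$$\|z_0\|_{\lambda,\phi}\le Ce^{-\beta}\|z\|_\lambda,\qquad\|Rv\|_{\lambda,\phi}\le C_1\|v\|_{\lambda,\phi}.$$

Here $C_1\ge1$ is independent of $c_0$. We now fix $c_0\ge2+\log(2C_1)$. Since $z-\zeta^LR^Lz=\sum_{i=0}^{L-1}\zeta^iR^iz_0$, we obtain

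$$\|z-\zeta^LR^Lz\|_{\lambda,\phi}\le C(2C_1)^Le^{-\beta}\|z\|_\lambda\le Ce^{-2L}\|z\|_\lambda. \tag{11}$$

*Step 4: Compression of $R^L$.* Let $\varsigma_i(\cdot)$ denote singular values on $(W,\|\cdot\|_\lambda)$. By (4),

$$\|Rv\|_\lambda\le C\lambda^{1/2}\|v\|. \tag{12}$$

Fix a bounded extension operator $\mathcal E:H^1(\Omega)\to H^1(\mathbb R^d)$. For $\epsilon\in(0,1]$ take a grid of cubes with side length $H=\epsilon\lambda^{-1/2}\le r$. The set of points within distance $2^8r$ of $\partial\omega$ meets

$$N_0\le C\mathcal N(r)(r/H)^d\le C\epsilon^{-d}\mathcal N(r)L^d$$

of these cubes. If $v\in W$ and $\mathcal Ev$ has mean zero on each of them, Poincaré's inequality gives $\|v\|\le CH\|v\|_{H^1}\le CH\|v\|_\lambda$. This imposes at most $N_0$ linear conditions. By (12) and the min-max principle,

$$\varsigma_1(R)\le C_2,\qquad\varsigma_{N_0+1}(R)\le C_2\epsilon,$$

where $C_2\ge1$ is independent of $\epsilon$. Choose $\epsilon=e^{-6}C_2^{-2}$.

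If $\dim W\le2N_0$, set $Y=W$. Otherwise let $Y$ be spanned by the first $2N_0$ left singular vectors of $R^L$. Horn's inequality [13] states that $\prod_{i\le k}\varsigma_i(AB)\le\prod_{i\le k}\varsigma_i(A)\varsigma_i(B)$ for all $k$. It implies

$$\varsigma_{2N_0}(R^L)^{2N_0}\le\prod_{i\le2N_0}\varsigma_i(R^L)\le\Big(\prod_{i\le2N_0}\varsigma_i(R)\Big)^L\le(C_2^2\epsilon)^{N_0L}.$$

Thus $\varsigma_{2N_0}(R^L)\le e^{-3L}$. In both cases,

$$\operatorname{dist}_\lambda(\zeta^LR^Lz,Y)\le2^Le^{-3L}\|z\|_\lambda\le e^{-2L}\|z\|_\lambda. \tag{13}$$

Set $Z_r=Q_1Y$. From (9), (11), (13) and $1\le|s|<\lambda$ we conclude that

$$\operatorname{dist}_s(Q_1y,Z_r)\le Ce^{-2L}\|y\|_\lambda\le Ce^{-2L}\lambda^{1/2}\|y\|_s.$$

Since $\lambda^{1/2}\le CL/r$, the assertion follows. □

*Remark 1* Multiplying spaces computed on enlarged patches by cutoff functions is the strategy of [3]. The use of slowly decaying modes on overlapping subdomains goes back to component mode synthesis with overlap [8]. Repeated small gains of compactness are exploited in [3,6,16], and the estimate of a product of singular values in Step 4 is in the spirit of the dimension counts in [9]. Step 3 is what makes one space sufficient for all frequencies, because $s$ enters the operator $\zeta^LR^L$ only through a scalar.

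The sources $b_i$ need not be localized. They are handled by standard multipoint moment matching; compare [12].

**Lemma 3** *Let (A2) and (A3) hold. For every $i$ and every integer $L\ge1$ there is a space $U_i\subset V_h$ with a real basis and $\dim U_i\le CL^2$ such that $\operatorname{dist}_s(K(s)^{-1}b_i,U_i)\le Ce^{-L}$ for $\operatorname{Re}s=\mu$.*

*Proof* By (A3), $\|b_i\|_{s,*}\le C|s|^{-1/4}$. Hence (5) settles the case $|s|\ge e^{4L}$.

For $\operatorname{Re}s_0=\mu$, (5) shows that $K(s_0)^{-1}M$ has norm at most $C_3/|s_0|$ with respect to $\|\cdot\|_{s_0}$, where $C_3\ge1$. On the disc $|s-s_0|\le|s_0|/(eC_3)$, the norms $\|\cdot\|_s$ and $\|\cdot\|_{s_0}$ are uniformly equivalent, and the series

$$K(s)^{-1}b_i=\sum_{k\ge0}(s_0-s)^k\big(K(s_0)^{-1}M\big)^kK(s_0)^{-1}b_i$$

has a remainder of at most $Ce^{-L}$ after $L$ terms. At most $CL$ such discs cover $\{\operatorname{Re}s=\mu,\ |s|\le e^{4L}\}$. Let $U_i$ be spanned by the real and imaginary parts of the first $L$ coefficients at their centers. □

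## 4 The optimization problem

### 4.1 Domain decomposition

Let $\overline\Omega=\overline\Omega_1\cup\overline\Omega_2$ be a nonoverlapping decomposition along element faces, with $\omega\subset\overline\Omega_2$. The nodal basis functions at nodes in $\overline\Omega_2$, including the interface, span $V_2$. The remaining ones span $V_1$.

Choose $\delta\in(0,\operatorname{diam}\Omega]$ such that all nodes outside $\overline\Omega_2$ have distance at least $\delta$ from $\omega$. Let $k_0$ be the least integer with $2^{k_0}\delta\ge\operatorname{diam}\Omega$, and set

$$r_k=2^k\delta,\qquad\nu=\sum_{k=0}^{k_0}\mathcal N(r_k).$$

The inequality $\mathcal N(r)\le C(1+\operatorname{diam}\omega/r)^d$ gives the bound for $\nu$ stated after (3).

For a subspace $X\subset V_1$, the reduced problem is (2) with $V_h$ replaced by $\widehat V=X\oplus V_2$. We denote its state by $\widehat y$ and its objective by $\widehat J$. In matrix terms, the interior unknowns of $\Omega_1$ are projected as in [2, (32)], with equal trial and test bases.

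### 4.2 Model reduction of the fixed subdomain problem

For an integer $L\ge1$ we choose

$$\widehat V=V_2+\sum_{k=0}^{k_0}Z_{r_k}+\sum_{i=1}^pU_i. \tag{14}$$

Setting the nodal values in $\overline\Omega_2$ to zero in the last two sums gives a space $X\subset V_1$ with $\widehat V=X\oplus V_2$. Since $d\ge2$,

$$\dim X\le C_4(\nu L^d+pL^2)\le C_4(\nu+p)L^d. \tag{15}$$

For $L=0$ we take $X=\{0\}$. The space $X$ is computed once and does not depend on $\theta$, $u_i$, $g_\theta$ or $\ell$.

### 4.3 Error analysis

Throughout this subsection (A1)–(A4) hold and $\varepsilon=\delta^{-1}e^{-L}$. We first estimate the error at one frequency.

**Lemma 4** *For $\theta\in\Theta$, $\operatorname{Re}s=\mu$, $\omega$-supported $f\in F$ and $z_1,\dots,z_p\in\mathbb C$,*

$$\Big\|\big(K_\theta(s)^{-1}-\widehat K_\theta(s)^{-1}\big)\Big(\sum_iz_ib_i+f\Big)\Big\|_s\le C\varepsilon\Big(\sum_i|z_i|+\|f\|_{s,*}\Big).$$

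*Proof* For $L=0$ this follows from (5). Let $L\ge1$ and normalize $\sum_i|z_i|+\|f\|_{s,*}=1$. Write

$$K_\theta(s)^{-1}\Big(\sum_iz_ib_i+f\Big)=y+\sum_iz_iK_{\theta_0}(s)^{-1}b_i.$$

By Lemma 3, the last sum is within distance $Ce^{-L}$ of $\widehat V$. The forms $a^s_\theta$ and $a^s_{\theta_0}$ agree on test functions that vanish on $\omega$. Hence $y$ satisfies (7), and $\|y\|_s\le C$ by (5).

The $\chi_{r_k}$ are hat functions of $\log_2(\operatorname{dist}(x,\omega)/\delta)$, so they sum to one at all nodes outside $\overline\Omega_2$. Thus $y-\sum_kI_h(\chi_{r_k}y)\in V_2$. Lemma 2 gives

$$\operatorname{dist}_s(y,\widehat V)\le Ce^{-L}\sum_kr_k^{-1}\le C\varepsilon.$$

The second estimate in (5) completes the proof. □

The sensitivities solve equations with sources in $\omega$. They are therefore approximated by the same space as the states.

**Lemma 5** *For all $\theta\in\Theta$, the functions $y,\widehat y,\dot y,\dot{\widehat y}$ have norm at most $C$ in $\mathcal Y$, and*

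$$\|y-\widehat y\|_{\mathcal Y}+\|\dot y-\dot{\widehat y}\|_{\mathcal Y}\le C\varepsilon.$$

*Proof* Both states solve linear ordinary differential equations whose data are $C^1$ in $\theta$, so the sensitivities exist. Extend $u_i$ and $g_\theta$ by zero for $t>T$ and continue the solutions. Since $K=K_\theta(s)$ and $\widehat K$ are invertible for $\operatorname{Re}s\ge\mu$, all Laplace transforms exist on $\operatorname{Re}s=\mu$. We denote them by the same letters. They satisfy

$$y=K^{-1}\Big(\sum_iu_ib_i+g_\theta\Big),\qquad\dot y=K^{-1}(\dot g_\theta-\dot Ky),$$

and the same equations with $\widehat K^{-1},\widehat y,\dot{\widehat y}$ in place of $K^{-1},y,\dot y$. Put

$$G(s)=\sum_i|u_i(s)|+\|g_\theta(s)\|_F+\|\dot g_\theta(s)\|_F.$$

By (4) and (5), all four transforms have $\|\cdot\|_s$ norm at most $CG(s)$. Lemma 4 gives $\|y-\widehat y\|_s\le C\varepsilon G(s)$. Moreover,

$$\dot y-\dot{\widehat y}=(K^{-1}-\widehat K^{-1})(\dot g_\theta-\dot Ky)-\widehat K^{-1}\dot K(y-\widehat y).$$

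By (A2) and (A3), $\dot g_\theta-\dot Ky\in F$. Lemma 4 bounds the first term by $C\varepsilon G(s)$, and (4), (5) give the same bound for the second.

By (A3) and Plancherel's theorem, $G$ has $L^2$ norm at most $C$ on the line $\operatorname{Re}s=\mu$. Since $\|\cdot\|_{H^1}\le\|\cdot\|_s$, a second application of Plancherel's theorem gives all assertions with the weight $e^{-\mu t}$. Removing the weight on $(0,T)$ costs a factor $e^{\mu T}$. □

**Theorem 1** *Let (A1)–(A4) hold. For every $n\ge0$ there is a space $X\subset V_1$ of dimension at most $n$, independent of $\theta$, $u_i$, $g_\theta$ and $\ell$, such that*

$$\sup_{\theta\in\Theta}\|\nabla J(\theta)-\nabla\widehat J(\theta)\|\le\varepsilon_n:=\frac C\delta\exp\Big(-c\Big(\frac n{\nu+p}\Big)^{1/d}\Big).$$

*The constants depend only on $\Omega$, $T$ and $\gamma$.*

*Proof* Choose $L=\lfloor(n/(C_4(\nu+p)))^{1/d}\rfloor$. Then $\dim X\le n$ by (15). For a unit direction $\widetilde\theta$,

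$$(\nabla J(\theta)-\nabla\widehat J(\theta))^T\widetilde\theta=\big(Dj(y,\theta)-Dj(\widehat y,\theta)\big)(\dot y,\widetilde\theta)+Dj(\widehat y,\theta)(\dot y-\dot{\widehat y},0).$$

By (A4) and Lemma 5, both terms are bounded by $C\delta^{-1}e^{-L}$. □

**Corollary 1** *In the situation of Theorem 1, let $\theta_*$ and $\widehat\theta_*$ minimize $J$ and $\widehat J$ over $\Theta$. Suppose that for some $\kappa>0$ one of the conditions*

$$(\nabla J(\widehat\theta_*)-\nabla J(\theta_*))^T(\widehat\theta_*-\theta_*)\ge\kappa\|\widehat\theta_*-\theta_*\|^2, \tag{16a}$$

$$J(\widehat\theta_*)-J(\theta_*)\ge\kappa\|\widehat\theta_*-\theta_*\|^2 \tag{16b}$$

*holds. Then*

$$\|\theta_*-\widehat\theta_*\|\le\varepsilon_n/\kappa,\qquad J(\widehat\theta_*)-J(\theta_*)\le\varepsilon_n^2/\kappa.$$

*Proof* We use the standard arguments of [2, Sect. 4.3] and [7, Prop. 4.32]. Since $\widehat J(\widehat\theta_*)\le\widehat J(\theta_*)$ and $\Theta$ is convex,

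$$J(\widehat\theta_*)-J(\theta_*)\le(J-\widehat J)(\widehat\theta_*)-(J-\widehat J)(\theta_*)\le\varepsilon_n\|\widehat\theta_*-\theta_*\|. \tag{17}$$

Under (16b) this gives the first estimate. Under (16a) we add the inequality $(\nabla J(\theta_*)-\nabla\widehat J(\widehat\theta_*))^T(\widehat\theta_*-\theta_*)\ge0$, which follows from the first order conditions, and apply Theorem 1 at $\widehat\theta_*$. The second estimate follows from the first and (17). □

*Remark 2* (i) A fixed initial value $y_0\in V_h$ with $\|y_0\|_{H^1}\le\gamma$ is covered with $p+1$ in place of $p$. Add $y_0$ to $\widehat V$ and consider $y-y_0$. The additional source $-a_\theta(y_0,\cdot)$ is the sum of $b_0=-a_{\theta_0}(y_0,\cdot)$ and an element of $F$. Since $\|b_0\|_{s,*}\le C$, the proof of Lemma 3 gives the error $Ce^{-L}|s|^{1/4}$ for $b_0$. This suffices in Lemma 5, because the transform of the input $u_0=1$ on $(0,T)$ is $O(|s|^{-1})$.

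(ii) The bound is mesh independent when $\delta$ and $p$ are fixed. If $\omega$ touches the interface, then $\delta$ is of order $h$ and this property is lost. One can create a gap by moving the interface, at the price of retaining the nodes in the gap. For a fixed polyhedron $\omega$ we have $\nu=O(\delta^{1-d})$. With $\delta=h^{1/2}$, for example, the gap contains a vanishing fraction of all nodes, and for fixed $p$ we reach $\varepsilon_n\le h^2$ with $n=O(h^{(1-d)/2}|\log h|^d)$.

## 5 Examples

We consider the heat equation on $\Omega=(0,1)^d$ with homogeneous Dirichlet conditions and

$$\omega=\overline\Omega\cap\{x_1\le1/4\},\qquad\Omega_1=\Omega\cap\{x_1>1/2\}.$$

In this section $h$ is the spacing of a uniform grid with $1/h\in4\mathbb N$. We use the Kuhn triangulation and mass lumping. The mass matrix is $h^dI$, the stiffness matrix is $h^{d-2}$ times the $(2d+1)$-point stencil, and $N_\Gamma=(1/h-1)^{d-1}$.

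Let $T=1$, $\Theta=[-1,1]$ and $p=0$. Given a real number $s\ge1$ and a function $b$ supported in $\omega$ with $\|b\|=1$, set

$$g_\theta(t)(w)=\theta\,(b,w),\qquad\ell(y,t,\theta)=\tfrac12\theta^2-e^{-st}(b,y). \tag{18}$$

These problems belong to the class treated in [2]. They satisfy (16a) with $\kappa=1$ and (A1)–(A4) with $\gamma$ depending only on $d$. By Corollary 1 with $\delta=1/4$, on each mesh one space of dimension at most $n$ gives

$$|\theta_*-\widehat\theta_*|\le C\exp(-cn^{1/d})\qquad\text{for all }b,\ s. \tag{19}$$

Both lower bounds rest on one inequality, valid for every $X\subset V_1$. Let $y_1$ be the state for $\theta=1$, with the source continued for all $t>0$. Its Laplace transform at $s$ is $z_h/s$, where $z_h=K(s)^{-1}b$. Since $m(v,v)\ge\|v\|^2$, the energy estimate gives $\|y_1(t)\|\le t$. Hence

$$\theta_*=\int_0^1e^{-st}(b,y_1(t))\,dt,\qquad|\theta_*-(b,z_h)/s|\le\int_1^\infty te^{-st}dt\le2e^{-s}.$$

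The same holds for $\widehat\theta_*$ and $\widehat z_h=\widehat K(s)^{-1}b$. By symmetry and Galerkin orthogonality,

$$(b,z_h-\widehat z_h)=a^s(z_h-\widehat z_h,z_h-\widehat z_h)\ge s\|z_h-\widehat z_h\|^2.$$

Consequently, for every real $\psi$ with $\|\psi\|=1$,

$$\theta_*-\widehat\theta_*\ge(\psi,z_h-\widehat z_h)^2-4e^{-s}. \tag{20}$$

We also use that $z_h\to(s-\Delta)^{-1}b$ in $L^2$ as $h\to0$, uniformly for $\|b\|=1$ and bounded $s\ge1$. This follows from $H^2$ regularity on the cube and the quadrature estimate for mass lumping [23, Chap. 15].

### 5.1 Sharpness of the rate

**Theorem 2** *There is $C=C(d)$ with the following property. For every $n\ge1$, every $h\le h_0(n,d)$ and every $X\subset V_1$ with $\dim X\le n$, there are data $b,s$ in (18) for which the Galerkin reduced problem has the error*

$$|\theta_*-\widehat\theta_*|\ge\exp(-Cn^{1/d}).$$

*Proof* Let $E_\Lambda$ be spanned by the Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $\Lambda^2$. Take $\Lambda=C_5n^{1/d}$ with $C_5\ge1$ so large that $\dim E_\Lambda>n$. All functions in $V_2$ vanish on $D=\Omega\cap\{x_1>3/4\}$. By (22) in the Appendix, restriction to $D$ is injective on $E_\Lambda$. Hence there is $\varphi\in E_\Lambda$ such that $\psi=\mathbf 1_D\varphi$ has norm one and is orthogonal to $\widehat V$. Again by (22),

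$$1=(\psi,\varphi)=(e^{2\Delta/\Lambda}\psi,e^{-2\Delta/\Lambda}\varphi)\le e^{(2+C)\Lambda}\|e^{2\Delta/\Lambda}\psi\|.$$

Lemma 7 provides $s\in[\Lambda^2,2\Lambda^2]$ and $b$ with $(\psi,(s-\Delta)^{-1}b)\ge e^{-A'\Lambda}$, where $A'$ depends only on $d$. For $h\le h_0(n,d)$, (20) gives

$$\theta_*-\widehat\theta_*\ge\tfrac14e^{-2A'\Lambda}-4e^{-\Lambda^2}. \tag{21}$$

If $C_5$ is large enough, the right hand side is at least $\frac18e^{-2A'\Lambda}$. □

### 5.2 Comparison with balanced truncation

**Theorem 3** *There are fixed data $b,s$ in (18) and constants $c,h_0>0$ such that the balanced truncation method of [2] satisfies*

$$|\theta_*-\widehat\theta_*|\ge c\qquad\text{for all }h\le h_0\text{ and all }n\le N_\Gamma.$$

*Moreover, the Hankel singular values of the fixed subsystem obey $\sigma_{N_\Gamma}\ge\sigma_1/(4d)$.*

*Proof* The interior block of the stiffness matrix on $\Omega_1$ is $h^{d-2}\mathbf S$, with $\mathbf S$ symmetric and $0<\mathbf S\le4d\,I$. The coupling block is $-h^{d-2}\mathbf E$, where $\mathbf E$ maps interface values to the adjacent layer of nodes and $\mathbf E^T\mathbf E=I$. The subsystem has the transfer function $z\mapsto h^{d-2}\mathbf E^T(h^2zI+\mathbf S)^{-1}\mathbf E$. Both Gramians are multiples of

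$$\mathbf P=\int_0^\infty e^{-t\mathbf S}\mathbf E\mathbf E^Te^{-t\mathbf S}dt,$$

and $\sigma_i=h^{d-2}\lambda_i(\mathbf P)$, with eigenvalues in decreasing order. Balanced truncation is therefore Galerkin projection onto a space $X$ spanned by $n$ dominant eigenvectors of $\mathbf P$.

From $\mathbf E^Te^{-t\mathbf S}\mathbf E\ge e^{-4dt}I$ we obtain

$$\mathbf E^T\mathbf P\mathbf E=\int_0^\infty(\mathbf E^Te^{-t\mathbf S}\mathbf E)^2dt\ge\frac1{8d}I.$$

Thus $\lambda_{N_\Gamma}(\mathbf P)\ge1/(8d)$. The grid edges that end on the interface contribute $\mathbf E\mathbf E^T$ to $\mathbf S$. Hence $\mathbf E\mathbf E^T\le\mathbf S$ and $\mathbf P\le\frac12I$. This proves the second assertion.

Let $\psi$ be the function $\sin(2\pi(x_1-\frac12))\prod_{i\ge2}\sin(\pi x_i)$ on $\Omega_1$, extended by zero and normalized in $L^2$. Its normalized nodal vector $\boldsymbol\psi$ is an eigenvector of $\mathbf S$ with eigenvalue $\lambda\ge4\sin^2(\pi h)\ge\sin^2(2\pi h)$, and $\|\mathbf E^T\boldsymbol\psi\|^2=4h\sin^2(2\pi h)$. Therefore

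$$\boldsymbol\psi^T\mathbf P\boldsymbol\psi=\|\mathbf E^T\boldsymbol\psi\|^2/(2\lambda)\le2h.$$

For $n\le N_\Gamma$, the orthogonal projection of $\boldsymbol\psi$ onto $X$ thus has squared norm at most $16dh$. Since $\psi$ is Lipschitz continuous and vanishes on $\overline\Omega_2$, every $v\in\widehat V$ satisfies

$$|(\psi,v)|\le h^d\Big|\sum_{\text{nodes }x}\psi(x)v(x)\Big|+Ch\|v\|\le Ch^{1/2}\|v\|.$$

As $\|\widehat z_h\|\le1$, it follows that $(\psi,\widehat z_h)\to0$ uniformly for $n\le N_\Gamma$.

For all $\Lambda\ge1$ we have $\|e^{2\Delta/\Lambda}\psi\|\ge\|e^{2\Delta}\psi\|>0$. Lemma 7 therefore applies with a constant $A'$ independent of $\Lambda$. Fix $\Lambda$ so large that the right hand side of (21) is positive, and take $b,s$ from that lemma. Then (20) gives (21) for all sufficiently small $h$ and all $n\le N_\Gamma$. □

On these problems, an error of at most $\varepsilon$ is reached with $O(|\log\varepsilon|^d)$ basis functions on every mesh, by (19). For small $\varepsilon$ and fine meshes, balanced truncation needs more than $(1/h-1)^{d-1}$.

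## 6 Conclusions

We have replaced the Hankel singular value estimate of [2] by an explicit convergence rate for a Galerkin reduced problem with the same block structure. When the interface keeps a fixed distance from the region where the optimization variables act, and the number of other inputs is fixed, the reduced order needed for a given accuracy is independent of the mesh and of the number of interface unknowns. The exponent $1/d$ cannot be improved by any Galerkin basis that is independent of the localized data. Balanced truncation of the fixed subsystem admits no such mesh independent estimate.

Our analysis is restricted to linear equations with time independent coefficients, discretized in space on quasi-uniform meshes. The basis is obtained from shifted linear solves and singular value decompositions on shells around $\omega$. We have not optimized the constants in this construction or tested it numerically.

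## Appendix

The following lemma is a finite element version of the exponential weight argument of Combes and Thomas [10].

**Lemma 6** *Let (A1) and (A2) hold. There are $\eta\in(0,1]$ and $C$, depending only on $\gamma$ and $d$, with the following property. Let $W\subset V_h$ be spanned by nodal basis functions, let $\operatorname{Re}s\ge\mu$, and let the real function $\phi$ have Lipschitz constant $\alpha\le\eta\min\{|s|^{1/2},h^{-1}\}$. If $z\in W$ and numbers $f_\tau\ge0$ satisfy*

$$|a_\theta^s(z,w)|\le\sum_\tau f_\tau\|w\|_{s,\tau}\qquad\forall w\in W,$$

*then the norm (8) obeys $\|z\|_{s,\phi}^2\le C\sum_\tau e^{2\phi(x_\tau)}f_\tau^2$.*

*Proof* Put $v_k=I_h(e^{k\phi}z)\in W$ for $k=1,2$. Since $\alpha h\le1$, the function $e^{k(\phi-\phi(x_\tau))}$ has Lipschitz constant at most $C\alpha$ on $\tau$. By (6),

$$v_k|_\tau=e^{k\phi(x_\tau)}(z+e_{k,\tau}),\qquad\|e_{k,\tau}\|_{s,\tau}\le C\eta\|z\|_{s,\tau}.$$

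For small $\eta$ this gives $\|v_1\|_s\ge\frac12\|z\|_{s,\phi}$. Together with (4), it also gives

$$|a_\theta^s(v_1,v_1)-a_\theta^s(z,v_2)|\le C\eta\|z\|_{s,\phi}^2.$$

We apply the lower bound in (4) to $v_1$ and the hypothesis to $w=v_2$. The Cauchy–Schwarz inequality yields

$$c\|z\|_{s,\phi}^2\le C\eta\|z\|_{s,\phi}^2+C\Big(\sum_\tau e^{2\phi(x_\tau)}f_\tau^2\Big)^{1/2}\|z\|_{s,\phi}.$$

For sufficiently small $\eta$, the first term on the right can be absorbed. □

Now let $\Delta$ be the Dirichlet Laplacian on $\Omega=(0,1)^d$, and let $\omega$ and $E_\Lambda$ be as in Sect. 5. For every nonempty open $O\subset\Omega$ there is $C=C(O)$ such that

$$\|\varphi\|\le e^{C\Lambda}\|\varphi\|_{L^2(O)}\qquad(\varphi\in E_\Lambda,\ \Lambda\ge1), \tag{22}$$

$$\|e^{t\Delta}\psi\|^2\le e^{C/t}\int_0^t\|e^{t'\Delta}\psi\|_{L^2(O)}^2dt'\qquad(\psi\in L^2(\Omega),\ 0<t\le1). \tag{23}$$

Estimate (22) is the spectral inequality of [14] on a flat torus, transferred to the cube by odd reflection. The observability estimate (23) follows from it by [18].

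**Lemma 7** *For every $A>0$ there is $A'=A'(A,d)$ with the following property. If $\Lambda\ge1$ and the real function $\psi$ satisfies $\|\psi\|=1$ and $\|e^{2\Delta/\Lambda}\psi\|\ge e^{-A\Lambda}$, then there are $s\in[\Lambda^2,2\Lambda^2]$ and $b$ supported in $\omega$ such that $\|b\|=1$ and*

$$(\psi,(s-\Delta)^{-1}b)\ge e^{-A'\Lambda}.$$

*Proof* The constants $A_1,A_2,x_0,\varpi$ below depend only on $A$ and $d$. Apply (23) with $t=1/\Lambda$ to $e^{\Delta/\Lambda}\psi$. This gives $t_1\in[1/\Lambda,2/\Lambda]$ with $\|e^{t_1\Delta}\psi\|_{L^2(\omega)}\ge e^{-A_1\Lambda}$.

The $L^2(\omega)$-valued function $U(z)=\Lambda^2\big((\Lambda^2z-\Delta)^{-1}\psi\big)|_\omega$ is holomorphic and bounded by $2$ on $\mathcal G=\{z:\operatorname{dist}(z,(-\infty,0])>1/2\}$. It is bounded by $1$ on $[1,2]$. We have

$$(e^{t_1\Delta}\psi)|_\omega=\frac1{2\pi i}\int e^{\Lambda^2t_1z}U(z)\,dz,$$

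where the contour consists of the rays $z=1+xe^{\pm3\pi i/4}$, $x\ge0$, which lie in $\mathcal G$. On these rays, $|e^{\Lambda^2t_1z}|\le e^{2\Lambda-\Lambda x/\sqrt2}$. For a sufficiently large $x_0$, the part $x\ge x_0$ contributes at most $\frac12e^{-A_1\Lambda}$. Hence $\|U(z)\|\ge e^{-A_2\Lambda}$ at some point of the compact part $x\le x_0$.

The harmonic measure of $[1,2]$ in $\mathcal G\setminus[1,2]$, extended by $1$ on the segment, has a positive lower bound $\varpi$ on this compact set. The two constants theorem [19, Sect. 4.3], applied to the subharmonic function $\log\|U\|$, gives

$$e^{-A_2\Lambda}\le2\Big(\max_{[1,2]}\|U\|\Big)^{\varpi}.$$

Thus $\|(s-\Delta)^{-1}\psi\|_{L^2(\omega)}\ge e^{-A'\Lambda}$ for some $s\in[\Lambda^2,2\Lambda^2]$. Let $b$ be the normalized restriction of $(s-\Delta)^{-1}\psi$ to $\omega$, extended by zero. The assertion follows because $(s-\Delta)^{-1}$ is self-adjoint. □
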